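# The Best-Case Group Privacy of DP-SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

Two runs of DP-SGD with the same $(\epsilon,\delta)$ guarantee can protect groups very differently. We determine how much can be gained by choosing the hyper-parameters well. We consider Poisson sampling, add/remove neighbors and release of all iterates, and write $\epsilon_k$ for the exact privacy parameter of groups of size $k$ at the same $\delta$.

We prove that $(e^{\epsilon_k}-1)/k$ is nondecreasing in $k$ for every sampling rate, noise multiplier and number of steps. Hence $\epsilon_k\ge\log(1+k(e^{\epsilon}-1))$, where $\epsilon=\epsilon_1$. For fixed $k$ and $\epsilon$, suitable hyper-parameters approach this logarithmic bound as $\delta\to0$, so the linear growth seen in experiments is not a lower bound. For all $k\ge2$ and $\delta\le1/4$, we also find the best possible $\epsilon_k$ up to factors depending only on $\epsilon$. For fixed $\epsilon$ and $\delta\le 1/4$, it is asymptotic to $\log\frac1{1-\delta}\cdot k\log k$.

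## 1 Introduction

The privacy of differentially private stochastic gradient descent (DP-SGD) [1] is now understood exactly for groups as well as individuals. Mahloujifar, Sablayrolles, Cormode and Jha [11] identified the worst-case pair of output distributions for groups of size $k$. The same pair was obtained by Ganesh [6] and Charles et al. [3], building on [4], and by Schuchardt et al. [14]. Jiang et al. [8] gave related Rényi bounds. Once the hyper-parameters are fixed and all iterates are released, the accounting cannot be improved.

What can still be improved is the choice of hyper-parameters. The experiments in [11] compare runs with identical individual guarantees and find that lower sampling rates protect groups better. They also suggest, as a rule of thumb, that $\epsilon_k$ is about $k\epsilon_1$ at low rates. Near-linear growth is reported in [3] too, and [6] plots $k\epsilon_1$ as a lower bound, without proof. These observations leave a question open: among all runs with a given individual guarantee, how small can $\epsilon_k$ be?

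General properties of differential privacy do not answer this. Randomized response applied to the bit "the dataset is empty" has $\epsilon_k=\epsilon_1$ for every $k$. A lower bound must therefore use the structure of DP-SGD, and it must survive arbitrarily many compositions.

**Our contributions:** We answer the question in the setting of [11], using the same $\delta$ for individuals and groups.

- Every run satisfies $e^{\epsilon_k}-1\ge k(e^{\epsilon_1}-1)$, with no restriction on the parameters and no loss in $\delta$ (Theorem 3.5).
- This is the best bound that depends only on $k$ and $\epsilon_1$. We compute the limit of $\epsilon_k$ as the sampling rate and $\delta$ vanish, and show that it approaches the bound for small noise (Theorem 4.1).
- For $k\ge 2$ and $\delta\le1/4$, we determine the optimum up to factors depending only on $\epsilon_1$ (Theorem 4.2). It changes from logarithmic to superlinear around $k=1/\delta$. We also find its leading constant as $k\to\infty$ (Theorem 4.3).

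The main tool is an inequality of Efron–Stein type for threshold crossings of a product of independent variables. It also extends the usual formula for amplification by sub-sampling to entire training runs. The extremal runs use small noise and small sampling rates, and we make no claim about their accuracy.

## 2 Preliminaries

Logarithms are natural. We write $\varphi$ and $\Phi$ for the standard normal density and distribution function, and $\bar\Phi=1-\Phi$.

**Definition 2.1 (Domination).** For $a>0$, let $H_a(P,Q)=\sup_A\{P(A)-aQ(A)\}$. The pair $(P,Q)$ *dominates* $(P',Q')$ if $H_a(P,Q)\ge H_a(P',Q')$ for all $a>0$.

A pair dominates its post-processings. Domination is preserved by taking products and by reversing both pairs [16].

**DP-SGD and its exact group privacy.** A *run* is a triple consisting of a Poisson sampling rate $p\in(0,1]$, a noise multiplier $\sigma>0$ and a number of steps $T$. Put $\mu=1/\sigma$ and $Q=\mathcal N(0,1)$. Let $P_k$ be the law of $Z+\mu S$, where $Z\sim Q$ and the binomial variable $S\sim B(k,p)$ are independent. Define
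$$\delta_k(\epsilon)=\max\{H_{e^\epsilon}(P_k^T,Q^T),\,H_{e^\epsilon}(Q^T,P_k^T)\},\qquad \epsilon_k(\delta)=\min\{\epsilon\ge0:\delta_k(\epsilon)\le\delta\}.$$

**Theorem 2.2 ([6, 11]).** *Let $g_1,\dots,g_k$ be vectors of norm at most one, and let $s_i$ be independent Bernoulli$(p)$ variables. Then $(P_k,Q)$ dominates $(\mathcal N(\mu\sum_i s_ig_i,I),\mathcal N(0,I))$. DP-SGD is $(\epsilon,\delta_k(\epsilon))$-DP for adding or removing up to $k$ records. When all iterates are released, no smaller $\delta$ is valid for all loss functions.*

Taking $n$ orthogonal directions, with $m$ unit vectors along each, shows that
$$(P_k,Q)\text{ dominates }(P_m^n,Q^n)\quad\text{whenever } mn\le k.\tag{1}$$

Write $W=W(z)=pe^{\mu z-\mu^2/2}$ and $x=W-p$. The likelihood ratio of one step is
$$\ell_k=\frac{dP_k}{dQ}=\sum_{j=0}^k\binom kj(1-p)^{k-j}e^{-\binom j2\mu^2}W^j,\qquad \ell_1=1+x.\tag{2}$$
It is strictly increasing and log-convex in $z$.

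**Proposition 2.3.** *If $dP'/dQ$ is nondecreasing and $P$ is stochastically larger than $P'$, then $(P,Q)$ dominates $(P',Q)$.*

*Proof:* The optimal sets for $(P',Q)$ are upper half-lines, and $P$ gives them at least as much mass. ∎

**Definition 2.4 (Best group privacy).** For $\epsilon>0$ and $\delta\in(0,1)$, a run is *calibrated* to $(\epsilon,\delta)$ if $\delta_1(\epsilon)=\delta$, or equivalently $\epsilon_1(\delta)=\epsilon$. Let $\epsilon_k^*(\epsilon,\delta)$ be the infimum of $\epsilon_k(\delta)$ over all calibrated runs.

By Proposition 2.3, $\delta_k(\epsilon)$ is nondecreasing in $p$. It is also continuous in $p$ and vanishes as $p\to0$. So any run with $\delta_1(\epsilon)\ge\delta$ can be calibrated by lowering $p$, and it satisfies $\epsilon_k^*(\epsilon,\delta)\le\epsilon_k(\delta)$.

## 3 Optimal lower bounds on group privacy

We will increase the group size along a continuous path. We first isolate a property of such paths that is preserved by composition. Longer proofs are deferred to Appendix A. For positive $r,v,v'$, let
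$$\kappa_r(v,v')=(1-v'/v)\,\mathbf 1\{v>r\ge v'\}.$$

**Definition 3.1 (Expanding path).** Let $F_\theta$, for $1\le\theta\le\theta_{\max}$, be distributions with positive densities $\lambda_\theta$ with respect to some distribution $Q$. Assume that $\partial_\theta\lambda_\theta$ exists and is bounded in absolute value by a fixed $Q$-integrable function. Put
$$K_\theta(r)=\theta\int_{\{\lambda_\theta>r\}}\partial_\theta\lambda_\theta\,dQ.$$
The path is *expanding* if, for all $\theta$ and $r>0$,
$$K_\theta(r)\ge r\,\mathbb E_Q\,\kappa_r(\lambda_\theta,\lambda_\theta')\qquad\text{and}\qquad K_\theta(r)\ge\mathbb E_{F_\theta}\,\kappa_r(\lambda_\theta,\lambda_\theta').\tag{3}$$
Here $\lambda_\theta$ and $\lambda'_\theta$ are the values of the density at two independent samples from the indicated distribution.

The two inequalities correspond to the two directions of differential privacy.

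**Lemma 3.2.** *Along an expanding path, $H_{1+\theta u}(F_\theta,Q)$ and $H_{1+\theta u}(Q,F_\theta)$ are nondecreasing in $\theta$ for every $u\ge0$.*

*Proof:* Both functions are continuous, so it suffices to show that their lower right derivatives are nonnegative. Each is a supremum over sets. We can therefore fix a set that is optimal at $\theta$ and differentiate its value. Let $a=1+\theta u$.

For the first function take $A=\{\lambda_\theta>a\}$. The derivative, multiplied by $\theta$, is $K_\theta(a)-(a-1)Q(A)$. We have $a\kappa_a(v,v')\ge\mathbf 1\{v>a\}(a-v')_+$, and $\mathbb E_Q(a-\lambda_\theta)_+\ge a-1$. The first inequality in (3) now shows that the derivative is nonnegative.

For the second take $r=1/a$ and $A=\{\lambda_\theta\le r\}$. The derivative, multiplied by $\theta$, is $aK_\theta(r)-(a-1)F_\theta(A)$. We have $\kappa_r(v,v')\ge\mathbf 1\{v'\le r\}(1-r/v)_+$, and $\mathbb E_{F_\theta}(1-r/\lambda_\theta)_+\ge1-r$. The second inequality in (3) finishes the proof. ∎

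The next lemma is the key step. Its first part has the form of the Efron–Stein inequality [5], with $\kappa_r$ in place of the squared difference.

**Lemma 3.3 (Composition).**

*(a) Let $L=\prod_tL_t$ be a finite product of independent positive variables. Let $L'$ be an independent copy of $L$, and obtain $L^{(t)}$ from $L$ by resampling only $L_t$. Then for all $r>0$,*
$$\mathbb E\,\kappa_r(L,L')\le\sum_t\mathbb E\,\kappa_r(L,L^{(t)}).$$

*(b) A finite product of expanding paths is expanding.*

It remains to connect two group sizes by such a path. We do so by interpolating distribution functions geometrically.

**Proposition 3.4.** *Let $1\le j\le k$, and let $G_j$ be the distribution function of $P_j$. The distribution functions*
$$F_\theta=\Phi\cdot(G_j/\Phi)^\theta,\qquad 1\le\theta\le k/j,$$
*define an expanding path with respect to $Q=\mathcal N(0,1)$. Moreover, $(P_k,Q)$ dominates $(F_{k/j},Q)$.*

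**Theorem 3.5 (Main result).** *For every run, all $1\le j\le k$ and all $u\ge0$,*
$$\delta_k\big(\log(1+ku)\big)\ge\delta_j\big(\log(1+ju)\big).$$
*Consequently $(e^{\epsilon_k(\delta)}-1)/k$ is nondecreasing in $k$ for every $\delta\in(0,1)$, and*
$$\epsilon_k^*(\epsilon,\delta)\ge\log\big(1+k(e^\epsilon-1)\big).$$

*Proof:* By Proposition 3.4 and Lemma 3.3, the path $F_\theta^T$ is expanding. It starts at $P_j^T$. Domination and Lemma 3.2, applied with $ju$ in place of $u$, give
$$H_{1+ku}(P_k^T,Q^T)\ge H_{1+ku}(F_{k/j}^T,Q^T)\ge H_{1+ju}(P_j^T,Q^T).$$
The same holds with each pair reversed. For the consequences, take $u=(e^{\epsilon_k(\delta)}-1)/k$. ∎

**Remark 1 (Schedules).** The factors in Lemma 3.3 need not be identical. The theorem therefore also holds when $p$ and $\sigma$ follow a schedule fixed in advance.

**Comparison with amplification bounds.** Expressions of the form $\log(1+c(e^\epsilon-1))$ are familiar from amplification by sub-sampling [2]. A version for groups, with $c=1-(1-p)^k$, appears in [14, Section 3.2]. That result is an upper bound for one step, and its $\delta$ changes with $k$. Theorem 3.5 is a lower bound for any number of steps at a fixed $\delta$.

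## 4 Calculating the best group privacy

We first let the sampling rate tend to zero. Define
$$R_k(v)=\sum_{j=0}^k\binom kj e^{-\binom j2/\sigma^2}v^j.$$

**Theorem 4.1 (Small $\delta$).** *Fix $\sigma$, $T$, $k$ and $\epsilon>0$. Let $p\to0$ and put $\delta=\delta_1(\epsilon)$. Then $\epsilon_k(\delta)\to\log R_k(e^\epsilon-1)$. Consequently, for fixed $k$ and $\epsilon$,*
$$\lim_{\delta\to0}\epsilon_k^*(\epsilon,\delta)=\log\big(1+k(e^\epsilon-1)\big).$$

As $\sigma\to\infty$, the value $\log R_k(e^\epsilon-1)$ tends to $k\epsilon$, which is the rule of thumb of [11]. For every finite $\sigma$ and $k\ge2$, it is strictly smaller.

*Proof:* For $v>0$, let $\pi(v)=Q(W>v)=\bar\Phi(z_v)$, where $z_v=\sigma\log(v/p)+\mu/2$. These thresholds tend to infinity while their differences stay fixed. Hence $\pi(v')=o(\pi(v))$ for $v'>v$, and $\pi(v)^2=o(\pi(v'))$ for all $v,v'$.

By (2), $(1-p)^kR_k(W)\le\ell_k\le R_k(W)$. Given $Z>z_v\ge0$, the overshoot $Z-z_v$ is stochastically smaller than a half-normal variable. It follows that $P_k(W>v)=O(\pi(v))$.

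We claim that for fixed $0<v_1<v<v_2$,
$$\delta_k(\log R_k(v))=\Omega(\pi(v_2))\qquad\text{and}\qquad\delta_k(\log R_k(v))=O(\pi(v_1)).\tag{4}$$
Let $L=\prod_t\ell_k(z_t)$ and $W_t=W(z_t)$. On the event $W_1>v_2$ we have $L\ge(1-p)^{kT}R_k(v_2)$, which eventually exceeds $R_k(v)$ by a positive constant. This gives the lower bound.

For the upper bound, choose $\eta>0$ with $R_k(v_1)R_k(\eta)^{T-1}\le R_k(v)$. If $L>R_k(v)$, then some $W_t$ exceeds $v_1$ or two of them exceed $\eta$. Under $P_k^T$ this has probability $O(\pi(v_1)+\pi(\eta)^2)=O(\pi(v_1))$. The reverse divergence is eventually zero, because $L\ge(1-p)^{kT}\to1$. This proves (4).

Put $u=e^\epsilon-1$, so that $\epsilon=\log R_1(u)$. Apply (4) to the sizes $1$ and $k$, with thresholds strictly between $u$ and $v$. It shows that $\delta_k(\log R_k(v))/\delta_1(\epsilon)$ tends to $0$ if $v>u$, and to $\infty$ if $v<u$. The first claim follows.

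For fixed $\sigma$ and $T$, every small $\delta$ equals $\delta_1(\epsilon)$ for some $p$. Since $\delta_1(\epsilon)$ is positive and nondecreasing in $p$, this $p$ tends to zero with $\delta$. Thus $\limsup_{\delta\to0}\epsilon_k^*\le\log R_k(u)$ for every $\sigma$. As $\sigma\to0$ we have $R_k(u)\to1+ku$, which matches Theorem 3.5. ∎

The logarithmic growth does not continue forever at a fixed $\delta$. The next theorem describes the whole transition.

**Theorem 4.2 (All group sizes).** *For all $\epsilon>0$, $k\ge2$ and $0<\delta\le1/4$,*
$$\epsilon_k^*(\epsilon,\delta)=\Theta\!\left(\log k+\frac{\log^2k}{\log\big(e+\frac{\log k}{k\delta}\big)}+\delta k\log k\right),$$
*where the implied constants depend only on $\epsilon$.*

In particular, for fixed $\epsilon$ the optimum has the following orders.

| Group size | Order of $\epsilon_k^*$ |
|---|---|
| $k\le\delta^{-c}$, for a fixed $c<1$ | $\log k$ |
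| $k=\Theta(1/\delta)$, as $\delta\to0$ | $\log^2k/\log\log k$ |
| $k\delta\ge\log k$ | $\delta k\log k$ |

**Theorem 4.3 (Large groups).** *For fixed $\epsilon>0$ and $0<\delta\le1/4$,*
$$\lim_{k\to\infty}\frac{\epsilon_k^*(\epsilon,\delta)}{k\log k}=\log\frac1{1-\delta}.$$

So linear growth is eventually impossible, even if the hyper-parameters are tuned separately for each $k$.

## 5 A numerical example

The linear benchmark already fails at an ordinary value of $\delta$. Take $T=1$, $\sigma=1/4$, $p=10^{-4}$ and $\delta=10^{-5}$.

For an individual, the set $\{z>5\}$ has $P_1$-probability at least $p\bar\Phi(1)>1.586\cdot10^{-5}$. Its $Q$-probability is $\bar\Phi(5)<2.87\cdot10^{-7}$. Hence $e^{\epsilon_1}>20.4$, and $\epsilon_1>3$.

For $k=100$, the events $S=1$, $S=2$ and $S\ge3$ have probabilities at most $10^{-2}$, $5\cdot10^{-5}$ and $1.7\cdot10^{-7}$. Therefore
$$P_{100}(z>9)\le\bar\Phi(9)+10^{-2}\bar\Phi(5)+5\cdot10^{-5}\bar\Phi(1)+1.7\cdot10^{-7}<\delta,$$
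$$\ell_{100}(9)=\mathbb E\,e^{36S-8S^2}\le1+10^{-2}e^{28}+5\cdot10^{-5}e^{40}+1.7\cdot10^{-7}e^{36}<e^{31}.$$
The reverse divergence vanishes at $e^{31}$, since $\ell_{100}\ge0.99$. Thus $\epsilon_{100}<31$, whereas $100\,\epsilon_1>300$.

## 6 Applications and Implications

**Unit of privacy:** Suppose the exact accountant certifies $(\epsilon,\delta)$ for users with $k$ records. By Theorem 3.5, users with $j\le k$ records receive the guarantee $\big(\log(1+\frac jk(e^\epsilon-1)),\delta\big)$. Section 5 shows that simply scaling $\epsilon$ by $j/k$ is invalid.

**Amplification for a whole run:** The formula of [2] concerns a single sub-sampling operation. Its improvement in $\epsilon$ remains valid, at an unchanged $\delta$, when every step is sub-sampled independently.

**Corollary 6.1.** *Let $(P_t,Q_t)$, $t\le T$, be any mutually absolutely continuous pairs. For $\rho\in(0,1]$ and $u\ge0$,*
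$$H_{1+\rho u}\Big(\prod_t\big(\rho P_t+(1-\rho)Q_t\big),\prod_tQ_t\Big)\le H_{1+u}\Big(\prod_tP_t,\prod_tQ_t\Big).$$
*The same holds with both pairs reversed.*

*Proof:* Consider $\lambda_\theta=1+\theta\rho(dP_t/dQ_t-1)$ for $1\le\theta\le1/\rho$. Let $q$ and $f$ be the probabilities of $\{\lambda_\theta\le r\}$ under $Q_t$ and $F_\theta$. We may assume $0<q<1$. Then
$$K_\theta(r)=q-f=\mathbb E_{Q_t}\big[(\lambda_\theta-\lambda'_\theta)\mathbf 1\{\lambda_\theta>r\ge\lambda_\theta'\}\big].$$
The last expression gives the first inequality in (3). The second follows from $q-f\ge f(1-f/q)$ and (7) below. Now apply Lemmas 3.3 and 3.2. ∎

**Fixed noise:** Our lower bound is uniform in $\sigma$. We leave open whether every run satisfies the stronger bound $\epsilon_k\ge\log R_k(e^{\epsilon_1}-1)$ suggested by Theorem 4.1.

## A Deferred proofs

### A.1 Proof of Lemma 3.3

**Part (a).** Use the same independent copies $L_t'$ to form $L'$ and $L^{(t)}$. Condition on the unordered pairs $\{L_t,L_t'\}$. Then $L_t=e^{m_t+a_t\xi_t}$ and $L_t'=e^{m_t-a_t\xi_t}$, where $a_t\ge0$ and the $\xi_t$ are independent uniform signs.

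Put $U=\sum_ta_t\xi_t$, $b=\log r-\sum_tm_t$ and $w(v)=1-e^{-2v}$. Since $\Pr[\xi_t=1,\ U>b\ge U-2a_t]=\mathbb E[\xi_t;U>b]$, the claim becomes
$$\mathbb E[w(U);\,U>b\ge-U]\le\sum_tw(a_t)\,\mathbb E[\xi_t;\,U>b].\tag{5}$$

We make two reductions. If $b<0$, the event on the left is $\{U\ge-b\}$, and symmetry gives $\mathbb E[\xi_t;U>b]=\mathbb E[\xi_t;U\ge-b]$. This event equals $\{U>b'\}$ for some $b'\ge0$. We may thus assume $b\ge0$, and both events in (5) are then $A=\{U>b\}$. Next, $w(v)=\int_0^\infty\min(v,\tau)\,4e^{-2\tau}d\tau$ for $v\ge0$. So it suffices to prove (5) with $\min(v,\tau)$ in place of $w(v)$.

As is customary for Rademacher sums [10, 12], separate small and large weights. Write $U=U_0+U_1$, where $U_1$ contains the terms with $a_t\ge\tau$. Partition $A$ into
$$A_0=\{U_0>b+|U_1|\},\qquad A_1=\{U_0+U_1>b\ge U_0-U_1\}.$$

For the large weights, let $q=\Pr[A\mid U_0]$. The event $A$ is increasing in the signs, so the Efron–Stein inequality gives
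$$\sum_{a_t\ge\tau}\mathbb E[\xi_t\mathbf 1_A\mid U_0]\ge2q(1-q)\ge\min(q,1-q)\ge\Pr[A_1\mid U_0].$$
The last step uses $1-q=\Pr[U_0-U_1\le b\mid U_0]$. Hence the large weights contribute at least $\tau\Pr[A_1]\ge\mathbb E[\min(U,\tau);A_1]$ to the right side of (5).

The small weights contribute $\mathbb E[U_0;A_0]+\mathbb E[U_0;A_1]$. By the symmetry of $U_1$, the first term equals $\mathbb E[U;A_0]\ge\mathbb E[\min(U,\tau);A_0]$. Given $U_1$, the event $A_1$ says that $U_0\in(b-U_1,b+U_1]$. Because $b\ge0$, this interval contains $|v|$ whenever it contains a negative $v$. As $U_0$ is symmetric, the second term is nonnegative. Adding the contributions proves (5).

**Part (b).** Let $L$ be the product density, $L_{-t}$ the product without its $t$-th factor, and $K_{\theta,t}$ the function $K_\theta$ of that factor. The regularity assumption passes to products, and the product rule gives
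$$K_\theta(r)=\sum_t\mathbb E_Q\big[L_{-t}\,K_{\theta,t}(r/L_{-t})\big].$$
By the first inequality in (3), this is at least $r\sum_t\mathbb E_Q\kappa_r(L,L^{(t)})$. By the second, it is at least $\sum_t\mathbb E_{F_\theta}\kappa_r(L,L^{(t)})$, since the weight $L_{-t}$ changes the law of the other coordinates to $F_\theta$. Apply part (a) under each of the two product measures. ∎

### A.2 Proof of Proposition 3.4

**Domination.** For fixed $z$, the sequence $G_n(z)$, with $G_0=\Phi$, is log-concave in $n$. This is an instance of a classical property of binomial convolution [15], and we give the short argument.

We have $G_{n+1}(z)=(1-p)G_n(z)+pG_n(z-\mu)$. The ratio $G_n(z-\mu)/G_n(z)$ is the average of $\Phi(z-\mu s-\mu)/\Phi(z-\mu s)$ under weights proportional to $\Pr[B(n,p)=s]\,\Phi(z-\mu s)$. The averaged function decreases in $s$, because $\Phi$ is log-concave. The weights increase with $n$ in likelihood-ratio order. So $G_{n+1}/G_n$ is nonincreasing in $n$.

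It follows that $G_k\le F_{k/j}$. Proposition 2.3 then gives the domination, since we show next that the densities are increasing.

**The densities.** Write $G=G_j$ and $\ell=\ell_j$. Put $y=\log(\Phi/G)>0$ and $h=\ell e^y-1$. Then
$$\frac1{1+h(z)}=\mathbb E\left[\frac{\ell(z-D_z)}{\ell(z)}\right],$$
where $D_z$ has density proportional to $e^{zv-v^2/2}$ on $v\ge0$. The variable $D_z$ increases stochastically with $z$. The ratio $\ell(z-v)/\ell(z)$ is below one for $v>0$, decreases in $v$, and is nonincreasing in $z$ by log-convexity. So $h$ is positive and nondecreasing.

Since $y'=-h\varphi/\Phi$, the function $y$ decreases to zero. Thus $F_\theta=\Phi e^{-\theta y}$ is a distribution function. Its density with respect to $Q$ is
$$\lambda_\theta=e^{-\theta y}(1+\theta h),$$
which is positive, continuous and strictly increasing. Also $|\partial_\theta\lambda_\theta|\le\ell\,(1+\theta_{\max}y)$. This bound is integrable, since $\int y\,dG\le\int-\log G\,dG=1$.

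**Reduction to a scalar inequality.** For any positive probability density $\lambda=dF/dQ$, let $q=Q(\lambda\le r)$ and $f=F(\lambda\le r)$. If $q\in\{0,1\}$, all terms in (3) vanish. Otherwise, Cauchy–Schwarz gives
$$\mathbb E_Q\kappa_r(\lambda,\lambda')=q(1-q)-f\int_{\lambda>r}\lambda^{-1}dQ\le\frac{(1-q)(q-f)}{1-f},\tag{6}$$
$$\mathbb E_F\kappa_r(\lambda,\lambda')=f(1-f)-(1-q)\int_{\lambda\le r}\lambda^2dQ\le f\Big(1-\frac fq\Big).\tag{7}$$

For our path, write $r=\lambda_\theta(z)$ and $Y=\theta y(z)$. Then $q=\Phi(z)$, $f=qe^{-Y}$ and $K_\theta(r)=Yf$. The second inequality in (3) follows from (7) and $1-e^{-Y}\le Y$.

For the first, it suffices by (6) to show that $r(1-q)(q-f)\le Yf(1-f)$. This rearranges to
$$\frac hy-\frac q{1-q}\le\beta(Y),\qquad\text{where }\ \beta(Y)=\frac1{1-e^{-Y}}-\frac1Y.$$
We have $\beta(0^+)=1/2$ and $\beta'(Y)=Y^{-2}-(2\sinh(Y/2))^{-2}\ge0$. The left side does not depend on $\theta$, so only $\theta=1$ needs checking. With $\psi=\varphi/(\Phi\bar\Phi)$, that case is equivalent to
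$$\frac{G'(z)}{G(z)(1-G(z))}\le\psi(z)\,\frac y{1-e^{-y}}.\tag{8}$$

**Proof of (8).** Let $s=\Phi^{-1}(G(z))<z$. The function $I=\varphi\circ\Phi^{-1}$ is concave, as $I''=-1/I$. Jensen's inequality gives $G'(z)=\mathbb E\,I(\Phi(z-\mu S))\le\varphi(s)$. So the left side of (8) is at most $\psi(s)$.

The hazard rate $\nu=\varphi/\bar\Phi$ is convex and satisfies $0<\nu'<1$ [13]. Hence $\psi(v)=\nu(v)+\nu(-v)$ is even and convex, with minimum $2\nu(0)$. For $v<0$,
$$-\psi'(v)\le\nu'(|v|)=\nu(|v|)\big(\nu(|v|)-|v|\big)\le\nu(0)\,\nu(-v).$$
The resulting bound also holds for $v\ge0$, where $\psi'\ge0$. Since $\nu(-v)=(\log\Phi)'(v)$, integrating from $s$ to $z$ gives
$$\psi(s)\le\psi(z)+\nu(0)\,y\le\psi(z)(1+y/2).$$
Finally, $1+y/2\le1+y\beta(y)=y/(1-e^{-y})$. ∎

### A.3 Three tests

The lower bounds in Theorems 4.2 and 4.3 separate large and small values of $x=\ell_1-1$. For $\tau>0$, put
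$$M=T\,\mathbb E_Q[x;\,x>\tau],\qquad V=T\,\mathbb E_Q[x^2;\,x\le\tau].$$
Note that $M/T\le p$. Let $\hat P$ have density $1+\hat x$, where $\hat x=x\mathbf 1\{x\le\tau\}+M/T$ has mean zero. The total variation distance between $P_1$ and $\hat P$ is $\mathbb E_Q(x-\hat x)_+\le M/T$. Therefore
$$T\,\mathbb E_Q\hat x^2\le V,\qquad \mathrm{TV}(P_1^T,\hat P^T)\le1-(1-M/T)^T\le M.\tag{9}$$

**Lemma A.1.** *Let $\delta\le1/4$ and $1\le m\le k$. Put $n=\lfloor k/m\rfloor$ and $\theta=(1-(1-p)^m)/p$, and suppose $\theta\tau\ge1$.*

*(a) If $kpT\ge16$, then $\epsilon_k(\delta)\ge k^2p^2\mu^2T/32-\log4$.*

*(b) We have $\epsilon_k(\delta)\ge n\theta V/(8\tau)-1$.*

*(c) Let $0<\omega\le n\theta M$, let $j\ge1$ be an integer, and put $\Pi=\Pr[B(nT,\omega/(nT))\ge j]$. If $\Pi\ge2\delta$, then*
$$e^{\epsilon_k(\delta)}\ge\frac\Pi2\Big(\frac{j\theta\tau}{e\omega}\Big)^j.$$
*In particular, if $\omega\ge1$, then $\epsilon_k(\delta)\ge\lfloor\omega\rfloor\log(\theta\tau/(2e))-\log4$.*

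*Proof:* (a) Let $s=kp\mu\sqrt T/4$. We may assume $s\ge1$, since otherwise the bound is negative. By Chebyshev's inequality, the group is sampled at least $kpT/2$ times in total with probability at least $3/4$. So the event $T^{-1/2}\sum_tz_t>s$ has probability at least $\frac34\Phi(1)>\frac12$ under $P_k^T$. Under $Q^T$ its probability is at most $e^{-s^2/2}$.

(b) Let $P'$ have density $1+\theta x$. This is the law for one record sampled at rate $\theta p=\Pr[B(m,p)\ge1]$. By (1) and Proposition 2.3, $(P_k^T,Q^T)$ dominates $(P'^{\,nT},Q^{nT})$. Let $L$ be the likelihood ratio of the latter pair. We have
$$1-\mathbb E_Q\sqrt{1+\theta x}=\frac12\,\mathbb E_Q\frac{\theta^2x^2}{(1+\sqrt{1+\theta x})^2}\ge\frac{\theta V}{16\tau T}.$$
With $a=e^{\epsilon_k(\delta)}$, it follows that
$$\tfrac34\le\mathbb E_Q\min(L,a)\le\sqrt a\;\mathbb E_Q\sqrt L\le\sqrt a\,e^{-n\theta V/(16\tau)}.$$

(c) The event $x>\tau$ has $P'$-probability at least $\theta M/T$. Its $Q$-probability is smaller than its $P'$-probability by a factor of at least $\theta\tau$. Count its occurrences among the $nT$ coordinates, discarding them independently so that the mean under $P'$ is $\omega$. The count reaches $j$ with probability $\Pi$ under $P'$, and with probability at most $(e\omega/(j\theta\tau))^j$ under $Q$. Now use $\Pi-\delta\ge\Pi/2$.

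For the last claim take $j=\lfloor\omega\rfloor$. A binomial variable reaches the integer part of its mean with probability at least $1/2$ [9]. ∎

### A.4 Proof of Theorem 4.2

Constants here depend only on $\epsilon$. Define
$$b(w)=\frac{\log k}{\log(e+(\log k)/w)},\qquad J=1+k\delta+b(k\delta).$$
We must show that $\epsilon_k^*=\Theta(J\log k)$. Note that $b(w)\le\log k$, and that $b(w)\ge w/2$ when $w\le\log k$. Changing $w$ by a constant factor changes $b(w)$ by at most a constant factor.

**Lower bound.** Fix a calibrated run. Theorem 3.5 suffices whenever $J=O(1)$. This covers bounded $k$ and the range $\delta<k^{-2}$. So assume that $k$ is large and $\delta\ge k^{-2}$. Note that $J\le2k$.

*Large sampling rates.* Suppose $p>k^{-1/4}$, and put $d=\mu\sqrt T$. Comparison with $p=1$ gives $k^{-2}\le\delta\le\bar\Phi(\epsilon/d-d/2)$. Hence $d^2\ge\min\{\epsilon,\epsilon^2/(16\log k)\}$. Lemma A.1(a) gives $\epsilon_k=\Omega(k^{3/2}/\log k)$, which is enough.

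From now on let $p\le k^{-1/4}$. Take $m=\lfloor k^{1/4}\rfloor$ in Lemma A.1. Then $m/2\le\theta\le m$ and $n\theta\ge k/4$. Choose $\tau=\theta^{-1/2}$, so that $p\le\tau=\Theta(k^{-1/8})$.

*Large $V$.* If $V\ge\sqrt\tau$, Lemma A.1(b) gives $\epsilon_k=\Omega(k^{17/16})$, which is again enough.

*Small $V$.* Suppose $V<\sqrt\tau$. Let $s=\tau^{-1/4}=\Theta(k^{1/32})$ and $\hat L=d\hat P^T/dQ^T$. Since $|\hat x|\le2\tau$, Taylor's theorem and (9) give
$$\mathbb E_Q\hat L^{\pm s}\le e^{O(s^2V)}=O(1).$$
By Markov's inequality, both divergences $H_{e^\epsilon}$ between $\hat P^T$ and $Q^T$ are $O(e^{-(s-1)\epsilon})$. For large $k$ this is at most $k^{-2}/2\le\delta/2$. So (9) gives $\delta\le e^\epsilon M+\delta/2$.

Lemma A.1(c) therefore applies with $\omega=e^{-\epsilon}k\delta/8$, and $J=O(1+\omega+b(\omega))$. If $\omega\ge\log k$, its last claim gives $\epsilon_k=\Omega(\omega\log k)=\Omega(J\log k)$.

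If $\omega<\log k$, take $j=\lfloor b(\omega)/2\rfloor$. When $j=0$ we have $J=O(1)$. Otherwise $J=O(j)$ and $\omega/8\le j\le\frac12\log k\le nT$. Split the $nT$ trials into $j$ blocks of size at least $nT/(2j)$, and require a success in each. This gives
$$\Pi\ge(1-e^{-\omega/(2j)})^j\ge(1+2j/\omega)^{-j}\ge k^{-1/2}\ge2\delta,$$
where the last step uses $\delta=O(\log k/k)$. Hence
$$e^{\epsilon_k}\ge\frac12\Big(\frac{\theta\tau}{e(2+\omega/j)}\Big)^j\ge\frac12\Big(\frac{\sqrt\theta}{10e}\Big)^j,$$
and $\epsilon_k=\Omega(j\log k)=\Omega(J\log k)$.

**Upper bound.** We use the scaling at which sparse Gaussian mixtures have non-Gaussian limits, due to Ingster [7]. Fix $k$, $\delta$ and $\eta\in(0,1/2]$. Put $a=1+\eta$ and $A=4\delta\eta e^{\epsilon\eta}$. Let $\mu\to\infty$, with
$$p=e^{-(a-1/2)\mu^2},\qquad T=\lfloor A\mu/\varphi(a\mu)\rfloor.$$
Then $\log W=\mu(z-a\mu)$. So $T$ times the density of $W$ under $Q$ is at most $Aw^{-1-a}$, and converges to it pointwise. Also $Tp^2\to0$, because $a^2/2-2a+1<0$.

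*Individuals.* We have
$$TP_1(W>e^\epsilon)\ge T\,\mathbb E_Q[W;W>e^\epsilon]\to4\delta,\qquad e^\epsilon\,TQ(W>e^\epsilon)\le4\delta/3.$$
The test $\max_tW_t>e^\epsilon$ gives $\liminf\delta_1(\epsilon)\ge1-e^{-4\delta}-4\delta/3>\delta$. Thus for large $\mu$ these runs bound $\epsilon_k^*$ from above.

*Groups.* Let $\tilde P$ have density $1+kx$, which replaces $B(k,p)$ by a Bernoulli$(kp)$ variable. Then $\mathrm{TV}(P_k^T,\tilde P^T)\le Tk^2p^2\to0$. Put $L=d\tilde P^T/dQ^T$ and $s=\eta/2$, and define
$$f_+(v)=(1+v)^{1+s}-1-(1+s)v,\qquad f_-(v)=(1+v)^{-1}-1+v.$$
Both functions are nonnegative and are $O(v^2)$ near zero. On $v\ge0$ they are increasing and at most $\min(v^2,v^{1+s})$; for $f_+$ this follows from $f_+(v)\le v((1+v)^s-1)$. Since $-p\le x\le W$,
$$\limsup\,T\,\mathbb E_Qf_\pm(kx)\le Ak^a\int_0^\infty\frac{\min(v^2,v^{1+s})}{v^{2+\eta}}\,dv\le D,\qquad D=12\delta e^{\epsilon\eta}k^{1+\eta}.$$
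Independence and $\mathbb E_Qx=0$ now give $\mathbb E_Qf_\pm(L-1)\le e^D-1+o(1)$.

If $c^s\ge3$, then pointwise
$$(L-c)_+\le2c^{-s}f_+(L-1),\qquad(1-cL)_+\le2c^{-s}f_-(L-1).$$
Choosing $c^s=3De^D/\delta$ gives $\delta_k(\log c)\le2\delta/3+o(1)$. Therefore
$$\epsilon_k^*\le\frac2\eta\Big(D+\log\frac{3D}\delta\Big)=O\Big(\frac{\delta k^{1+\eta}+\log k}\eta\Big).$$
Finally take $\eta=\min\{1/2,1/b(k\delta)\}$, so that $\delta k^{1+\eta}\le ek\delta+\log k$. The bound becomes $O\big((k\delta+\log k)(1+b(k\delta))\big)=O(J\log k)$. ∎

### A.5 Proof of Theorem 4.3

Put $\gamma=\log\frac1{1-\delta}$. Constants may now depend on $\epsilon$ and $\delta$.

**Lower bound.** It suffices to consider a sequence of calibrated runs with $\epsilon_k=O(k\log k)$. Each has $\mathrm{TV}(P_1^T,Q^T)\ge\delta$. This implies $pT\ge\delta$. By the bound $4\,\mathrm{TV}^2\le\chi^2$, it also implies $Tp^2(e^{\mu^2}-1)\ge\log(1+4\delta^2)$.

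Using the first inequality when $\mu\ge1$ and the second when $\mu<1$, we get $p^2\mu^2T=\Omega(p)$. Lemma A.1(a) then forces $p=O(\log k/k)$.

Take $m=\lfloor k/\log^2k\rfloor$ and $\tau=1/\log^2k$. Then $mp\to0$, $n\theta\sim k$ and $\theta\tau=k^{1-o(1)}$. Lemma A.1(b) forces $V\to0$, so $\chi^2(\hat P^T,Q^T)\le e^V-1\to0$. By (9),
$$\delta\le1-(1-M/T)^T+o(1).$$
Since $M/T\le p\to0$, this gives $\liminf M\ge\gamma$. Lemma A.1(c), with $\omega=(\gamma-o(1))k$, yields $\epsilon_k\ge(\gamma-o(1))k\log k$.

**Upper bound.** Fix $\gamma'>\gamma$. Take $p=k^{-3}$ and $T=\lceil\gamma'k^3\rceil$, and choose $\mu$ with $\mu^2/2-\mu^{3/2}=3\log k$. Then $\mu=\Theta(\sqrt{\log k})$ and $\log W=\mu(z-\mu)+\mu^{3/2}$.

For $E=\{z>\mu-\sqrt\mu/2\}$ we have
$$TP_1(E)\ge Tp\,\Phi(\sqrt\mu/2)\to\gamma',\qquad TQ(E)\le Tp\,e^{-\mu^{3/2}/2}\to0.$$
Testing whether some coordinate lies in $E$ gives $\delta_1(\epsilon)\ge1-e^{-\gamma'}-o(1)$, which eventually exceeds $\delta$.

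Since $Tk^2p^2\to0$, we may replace $P_k^T$ by $\tilde P^T$ in the forward divergence, as in A.4. Under $\tilde P^T$, each coordinate is shifted by $\mu$ independently with probability $kp$. With probability $1-o(1)$, the number of shifted coordinates is $(1+o(1))\gamma'k$.

A shifted coordinate $z_t=\mu+Z_t$ contributes at most $\log(2k)+\mu^{3/2}+\mu|Z_t|$ to $\log L$. The sum of the terms $\mu|Z_t|$ over these coordinates has mean $O(k\mu)$. The unshifted coordinates contribute at most the sum of their values $kW_t$, which has mean $O(k)$. By Markov's inequality,
$$\log L\le(1+o(1))\,\gamma'k\log k$$
with probability $1-o(1)$. The forward divergence at this level therefore tends to zero. The reverse divergence is eventually zero, because $\prod_t\ell_k(z_t)\ge(1-p)^{kT}=e^{-O(k)}$. Letting $\gamma'\downarrow\gamma$ completes the proof. ∎
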